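# Fibonacci redundancy in fully irregular Tree Gradient Coding

Claude

*Autonomous unpublished manuscript*

## Abstract

Tree Gradient Coding tolerates $s$ stragglers under every parent and limits the number of messages that a node receives. On a wide tree with $L$ levels, it uses about $(s+1)^L$ times as many workers as an uncoded system with the same computation load. The same factor appears in the irregular trees analyzed so far, where branching varies between levels but all leaves have equal depth.

In this work we allow trees of any shape. Each worker stores a fraction $1/K$ of the data, each node reads at most $m$ of its children, and information travels only towards the master. We fix $s\ge1$ and $L\ge2$, and let $K\to\infty$ with $2(s+1)^{L-1}\lceil K^{1/L}\rceil\le m=o(K^{1/(L-1)})$. We show that $(F_{L+2}+s-1+o(1))K$ workers suffice, where $F_j$ is the $j$-th Fibonacci number. For $s\ge L-2$ we prove that this is optimal among all trees and all codes, linear or not. For smaller $s$ we obtain a weaker lower bound that is still exponential in $L$. When messages may not depend on which workers straggle, we determine the optimum for every $s$. It is an $(s+1)$-step Fibonacci number.

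# Chapter 1. Introduction

In synchronous distributed training, a master needs the sum of the gradients of all data points in every epoch. Slow workers, called stragglers, delay this sum. So does congestion at the master. Gradient Coding [2] handles $s$ stragglers by storing each point $s+1$ times. Tree Gradient Coding (TGC) [3] also relieves congestion, by applying a gradient code at every parent of a tree.

The cost of TGC multiplies across levels. A point is placed in $s+1$ subtrees of the master, in $s+1$ subtrees of each of those, and so on. Kulkarni [1] extended TGC to irregular trees, in which each level has its own branching number, and studied their load and completion time. The load obtained there retains one factor $s+1$ per level.

## 1.1 Problem gap and Contributions

The trees of [1] are still uniform within each level. We ask whether further irregularity saves workers. Given the load, the straggler tolerance and the number of messages a parent has time to receive, how many workers does the best tree need?

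Congestion is caused by the children that transmit. A parent can therefore keep many small standby children and read only those that cover a missing piece of data. Small subtrees are shallow and need few copies of their data. This leads to the following contributions. Optimality statements refer to the asymptotic range in the abstract.

1. We construct trees with redundancy $F_{L+2}+s-1$. The cost of stragglers is additive, and the cost of depth grows with the golden ratio whatever the value of $s$.
2. We prove a matching lower bound for $s\ge L-2$, over trees of any depth. This includes every $s$ for two and three levels. For $s<L-2$ our bounds do not match.
3. We determine the optimal redundancy, for every $s$, when each node sends a fixed message as in TGC. It is at most $2^{L-1}s+1$.

| $(s,L)$ | TGC | Optimum with fixed messages | Optimum |
|---|---|---|---|
| $(1,2)$ | 4 | 3 | 3 |
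| $(2,3)$ | 27 | 9 | 6 |
| $(3,4)$ | 256 | 25 | 10 |
| $(5,5)$ | 7776 | 81 | 17 |

Table 1.1: Limiting redundancy, that is, the number of workers times the load.

# Chapter 2. Background

## 2.1 Gradient Coding

The computation load $r$ is the fraction of the dataset that a worker may store. We call $Nr$ the *redundancy* of a system with $N$ workers. For a master connected directly to its workers, tolerating $s$ stragglers requires redundancy $s+1$, and this is attainable [2].

## 2.2 Tree Gradient Coding

Suppose that every node at level $i-1$ has $n_i$ children, of which $s$ may straggle. The load of TGC is [1]

$$r=\Big(\sum_{i=1}^{L}\prod_{j=1}^{i}\frac{n_j}{s+1}\Big)^{-1}.$$

As $N=\sum_i\prod_{j\le i}n_j$, the redundancy tends to $(s+1)^L$ when the $n_i$ grow. Reisizadeh et al. [3] proved that this load is optimal on a given regular tree.

### 2.2.1 Other literature on Gradient Coding

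Tang et al. [4, Corollary 2] show that redundancy $\prod_i(s_i+1)$ is necessary when all computing workers lie at level $L$ of a level-uniform tree with $s_i$ stragglers per parent at level $i$. Gholami et al. [5] obtain the optimal message lengths for a two-level system of relays and workers. Bhattacharya et al. [6] give larger loads to nodes near the master. These works take a layered topology as given, whereas we optimize over topologies. Tiered gradient codes [7] also use a second group of workers, but launch it later and choose its data at that time. Our placement is fixed in advance.

The branching argument in Section 3.4 is the bounded search tree method of parameterized algorithms [8]. Poisson sampling, thinning and size-biasing, used in Section 3.3, are standard tools.

# Chapter 3. Work

## 3.1 Model

The dataset $\mathcal D$ has $d$ points. The load is $r=1/K$, where $K\ge2$ is an integer dividing $d$. The master $M$ stores no data and is the root of a finite tree with $N$ workers. Worker $v$ stores a set $D_v$ of at most $rd$ points and computes their gradients. A worker storing $x$ is a *copy* of $x$. We write $T(v)$ for the subtree rooted at $v$.

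A *pattern* is a set of straggling workers that contains at most $s\ge1$ children of any one node. A straggler sends nothing. Every other node $v$ reads the messages of at most $m$ non-straggling children, and chooses them using only the pattern below $v$. Its message may be any function of that pattern, its own gradients and the messages read.

We call this an *$(s,m)$-scheme* if the master obtains the total gradient for every pattern and all values of the individual gradients. As in [1], the downward broadcast of the model is not charged. Neither is learning that a child has straggled. The tolerance $s$ is a number of children, not a fraction of them, and Section 3.5 returns to this point.

For a pattern $\omega$, define
$$S_v(\omega)=D_v\cup\bigcup_{c\text{ read by }v}S_c(\omega).$$
This set depends only on the pattern below $v$. The message of $v$ involves only points of $S_v(\omega)$, so $S_M(\omega)=\mathcal D$ for every $\omega$.

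## 3.2 Redundancy

Let $F_1=F_2=1$ and $F_{j+2}=F_{j+1}+F_j$. We also need a truncated version of this sequence:
$$G_j=0\ \ (j<0),\qquad G_0=G_1=1,\qquad G_{j+2}=G_j+G_{j-1}+\dots+G_{j-s}\ \ (j\ge0).$$
The identity $F_1+\dots+F_j=F_{j+2}-1$ shows that $G_j=F_j$ for $1\le j\le s+2$.

**Theorem 1.** Let $L\ge2$ and $b=\lceil K^{1/L}\rceil$.

(a) If $m\ge2(s+1)^{L-1}b$, there is an $(s,m)$-scheme of depth $L$ with
$$N\le(F_{L+2}+s-1)\,b^L\,\frac b{b-1}.$$

(b) Every $(s,m)$-scheme, of any depth, satisfies $N\ge\rho K-Cm^{L-1}$, where $C$ depends only on $s$ and $L$, and
$$\rho=\begin{cases}F_{L+2}+s-1,& s\ge L-2,\\ G_{L+2}+s+1,& s<L-2.\end{cases}$$

Fix $s$ and $L$ with $s\ge L-2$, and let $K\to\infty$ with $2(s+1)^{L-1}b\le m=o(K^{1/(L-1)})$. The theorem then gives the minimum number of workers:
$$N_{\min}=(F_{L+2}+s-1+o(1))\,K. \tag{3.1}$$
For any fixed $s$, the sequence $G_L$ grows like $\gamma_s^L$, where $\gamma_s>1$ solves $\gamma^{s+2}=1+\gamma+\dots+\gamma^s$. Here $\gamma_1\approx1.32$, and $\gamma_s$ increases to the golden ratio.

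We first derive part (a). Split the data into $K$ *blocks* of size $rd$, and add empty blocks to reach $b^L$. Arrange them in a hierarchy of *cells*. A cell of rank $0$ is a block. A cell of rank $j\ge1$ is a union of $b$ cells of rank $j-1$, called its *parts*. The dataset is the cell of rank $L$.

Only leaves store data, one block each. For a block $Q$, let $\mathsf{Coarse}(Q)$ be a leaf storing $Q$. For a cell $Q$ of rank $j\ge1$ we define two kinds of node. Each sends one gradient vector and the labels of the cells it has omitted.

**The node $\mathsf{Coarse}(Q)$** sums the gradient over $Q$, omitting at most $s$ *parts*. It has a leaf child for every block of $Q$. If $j\ge2$, it also has a child $\mathsf{Fine}(Q')$ for every part $Q'$.

For each part $Q'$, it reads $\mathsf{Fine}(Q')$ and then the leaves for the blocks that this child omitted. If $j=1$, it simply reads the leaf for $Q'$. If any child it needs straggles, it omits all of $Q'$. Different omitted parts are due to different stragglers, so there are at most $s$ of them. It reads at most $(s+1)b$ messages.

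**The node $\mathsf{Fine}(Q)$** sums the gradient over $Q$, omitting at most $s$ *blocks*. It has a child $\mathsf{Coarse}(Q')$ for every cell $Q'\subsetneq Q$, of every rank. It keeps a list, initially the $b$ parts of $Q$, and repeatedly removes a cell $Q'$ from the list and asks $\mathsf{Coarse}(Q')$.

- If the child answers, its vector is added to the sum, and the parts it omitted join the list.
- If it straggles and $Q'$ is not a block, all $b$ parts of $Q'$ join the list.
- If it straggles and $Q'$ is a block, that block is omitted.

At all times, the summed data, the listed cells and the omitted blocks partition $Q$. At most $s$ blocks are omitted.

To count reads, note that $b$ cells of rank $j-1$ are listed initially. At most $sb$ cells, of rank at most $j-2$, are listed because of stragglers. Through successive omissions, a listed cell of rank $i$ gives rise to at most $1+s+\dots+s^i\le(s+1)^i$ requests. The total is at most $2(s+1)^{j-1}b$.

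**The master** acts as $\mathsf{Fine}(\mathcal D)$, but has $s+1$ leaf children per block instead of one. One of them always answers, so nothing is omitted. The tree has depth $L$.

Let $x_j$ and $y_j$ count the copies of a block under a $\mathsf{Coarse}$ and a $\mathsf{Fine}$ node of rank $j$, with $x_0=1$ and $y_0=0$. Then
$$x_j=y_{j-1}+1,\qquad y_j=x_0+\dots+x_{j-1}.$$
By induction, $x_j=F_{j+1}$ and $y_j=F_{j+2}-1$. The tree thus has $(F_{L+2}-1+s)b^L$ leaves. Every inner node has at least $b$ children, so including inner nodes costs a factor of at most $b/(b-1)$. This proves part (a). ∎

For two levels, the scheme is an uncoded tree together with $s+1$ standby copies attached to the master. Its redundancy is $s+2$ instead of $(s+1)^2$.

## 3.3 Asymptotic analysis

We now derive part (b). A subtree with few copies can still deliver almost all of its data, and different subtrees can lose different points. We need to make them lose the *same* points. We therefore draw a sparse random sample of the data, and show that every subtree with few copies can be made to miss most of it.

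### 3.3.1 Notation

Let $X$ be a set of points, each with at most $\rho$ copies, such that no worker stores two points of $X$. Write $n_v(x)$ for the number of copies of $x$ in $T(v)$, and $X_v=\{x\in X:n_v(x)\ge1\}$. An *antichain* is a set of nodes none of which lies below another. As $u$ ranges over an antichain, each point lies in at most $\rho$ of the sets $X_u$.

Call $x$ *safe at $v$* if, for every pattern below $v$, some copy of $x$ is joined to $v$ by a path of non-stragglers. Every point is safe at $M$. Moreover,
$$x\text{ safe at }v\text{ and }x\notin D_v\ \Longrightarrow\ x\text{ is safe at }s+1\text{ or more children of }v. \tag{3.2}$$
Otherwise, we could let the safe children straggle and cut off all copies inside the remaining ones.

Define
$$w_v(x)=n_v(x)-\mathbf 1[x\text{ is safe at }v],\qquad h_v(x)=\min\{k\ge0:w_v(x)<G_{k+2}\}.$$
For $x\in X_v$ we have
$$h_v(x)\ge i\ge1\Rightarrow w_v(x)\ge G_{i+1},\qquad h_v(x)\ge i\ge0\Rightarrow n_v(x)\ge G_{i+1}. \tag{3.3}$$
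If $x\in X_v$ and $h_v(x)=0$, then $x$ is safe with a single copy, so $x\in D_v$ by (3.2).

A *measure* $\nu$ assigns nonnegative weights to $X$ and has total mass $|\nu|$. Its *sample* $Y$ contains each $x$ a Poisson number of times with mean $\nu(x)$, independently. Let $Y(S)$ count the sample points in $S$, with multiplicity, and put
$$\Psi_v(\nu)=\mathbb E\,\min_\omega Y(S_v(\omega)).$$
The pattern is thus chosen after seeing the sample.

To *focus* $\nu$ on a disjoint union $P=P_1\cup\dots\cup P_l$ of sets of positive mass, choose $i$ with probability $\nu(P_i)/\nu(P)$. Multiply the weights on $P_i$ by $\nu(P)/\nu(P_i)$, and set those on $P\setminus P_i$ to zero. The resulting random measure $\nu'$ satisfies $\mathbb E\nu'=\nu$ and $\nu'(P)=\nu(P)$.

**Lemma 1.** Let $\nu,\sigma$ be measures and let $\Pi$ be Poisson with mean $z$.

(i) $\mathbb E(\Pi-1)^+\le z^2$, and $\mathbb E(\Pi-1-z/\epsilon)^+\le\epsilon z$ for $\epsilon>0$.

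(ii) $\Psi_v(\nu+\sigma)\le\Psi_v(\nu)+|\sigma|$.

(iii) $\Psi_v(\nu)\le\Psi_v(\lambda\nu)/\lambda$ for $\lambda\ge1$.

(iv) If $\nu'$ is obtained by focusing on $P$, then $\Psi_v(\nu)\le\mathbb E\Psi_v(\nu')+\nu(P)^2$.

*Proof.* For (i), use $(\Pi-1)^+\le\Pi(\Pi-1)$ and $(\Pi-1-u)^+\le\Pi(\Pi-1)/u$ for $u>0$, together with $\mathbb E\,\Pi(\Pi-1)=z^2$.

Adding a point to the sample raises the minimum by at most one, which gives (ii).

For (iii), choose the best pattern for a sample of $\lambda\nu$. Then keep each sample point independently with probability $1/\lambda$.

For (iv), let both samples agree outside $P$ and have the same Poisson number $\Pi$ of points in $P$. Draw one point from $\nu$ conditioned on $P$, and let $i$ be the index of its set. This point can serve as the first point in $P$ of both samples. At most $(\Pi-1)^+$ points are then unmatched, and (i) applies. ∎

### 3.3.2 Subtrees with few copies

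Call $x\in X_v$ *$(k,\delta)$-light at $v$* under $\nu$ if
$$h_v(x)\le k\qquad\text{and}\qquad\nu(x)\le\delta m^{-h_v(x)}.$$

**Lemma 2.** For every integer $k$ and every $\epsilon\in(0,1)$ there is $\delta>0$, depending only on $k,\epsilon,s,\rho$, with the following property. If $|\nu|\ge\epsilon$ and every point of positive weight is $(k,\delta)$-light at $v$, then $\Psi_v(\nu)\le\epsilon|\nu|$.

We prove this by induction on $k$, with the help of a consequence for a single parent.

**Lemma 3.** Suppose that Lemma 2 holds for $k,\epsilon,\delta$. Let $c$ be a node, $B$ a set of at most $s$ of its children, and $\nu$ a measure with $\nu(D_c\cap X)\le a$. Suppose that, for every child $q\notin B$, the points of $X_q$ that are not $(k,\delta)$-light at $q$ have mass at most $\beta$. Then there is a pattern below $c$, depending on the sample $Y$, such that the straggling children of $c$ are exactly $B$ and
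$$Y(S_c)\le2m+1+\frac{m\beta+a}{\epsilon}+\xi,\qquad \xi\ge0,\qquad\mathbb E\xi\le\epsilon\sum_xn_c(x)\nu(x).$$

*Proof.* For a child $q\notin B$, let $A_q$ be its set of light points. Choose the pattern below $q$ to minimize $Y(S_q\cap A_q)$. The excess of this minimum over $1$ has expectation at most $\epsilon\nu(A_q)$. This follows from Lemma 2 if $\nu(A_q)\ge\epsilon$, and from Lemma 1(i) otherwise. Applying Lemma 1(i) to $X_q\setminus A_q$ as well gives
$$Y(S_q)\le2+\beta/\epsilon+\xi_q,\qquad\xi_q\ge0,\qquad\mathbb E\xi_q\le\epsilon\nu(X_q).$$
Likewise, $Y(D_c)\le1+a/\epsilon+\xi_0$ with $\xi_0\ge0$ and $\mathbb E\xi_0\le\epsilon\nu(D_c\cap X)$. Node $c$ reads at most $m$ children, so we may take $\xi=\xi_0+\sum_{q\notin B}\xi_q$. ∎

*Proof of Lemma 2.* For $k\le0$, at most one point is light, so the claim is vacuous with $\delta=\epsilon/2$. Let $k\ge1$ and put
$$\theta=\frac{\epsilon}{1+(1+\rho)^s+(s+12)\rho},\qquad\lambda=\frac{m^2}{\theta^2},\qquad\delta=\theta^{2s+2}\min(\delta',\theta),$$
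where $\delta'$ is given by the lemma for $k-2$ and $\theta$.

Delete the point stored at $v$, if any, from $\nu$. By Lemma 1(ii), this costs at most $\delta\le\theta|\nu|$. Call the remaining measure $\nu_0$, and let $W=|\nu_0|$, so that $W\ge\theta$. Every point of positive weight now has $x\notin D_v$ and $1\le h(x)\le k$, where $h=h_v$.

**Step 1: the trunk.** Call a node $u$ of $T(v)$ *big* if $\nu_0(X_u)\ge\theta$. We build a subtree $U$ from the top. It contains $v$ and the big children of $v$. If a node $u\ne v$ of $U$ has exactly one big child, we make that child straggle. Otherwise all its big children join $U$.

The leaves of $U$ form an antichain of big nodes, so there are at most $\rho W/\theta$ of them. Every other node of $U$, except possibly $v$, has at least two children in $U$. Hence
$$|U|\le2\rho W/\theta. \tag{3.4}$$
Let $\mathcal C$ be the set of children of nodes in $U$ that are not big. It is an antichain, so
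$$\sum_{c\in\mathcal C}\nu_0(X_c)^2\le\theta\rho W. \tag{3.5}$$

**Step 2: choosing stragglers below $\mathcal C$.** We run rounds $t=0,\dots,s$, with current measure $\nu_t$. Initially, all points of positive weight are *active*, and each $c\in\mathcal C$ has an empty set $B_c$ of straggling children.

In round $t$, an active point $x$ is *costly* at a child $q$ of $c\in\mathcal C$ if
$$q\notin B_c,\qquad x\in X_q,\qquad h_q(x)\ge h(x)-1-t.$$
The round proceeds as follows.

1. Go through all such children $q$ in any order. Consider the active points that are costly at $q$ and not yet taken in this round. If their mass exceeds $\theta^2\nu_t(X_c)/m$, take them as a set $P_q$.
2. Active points that were not taken *retire*.
3. For each $c$, let $P^c$ be the union of the sets $P_q$ of its children. If it is nonempty, focus on it and add the chosen $q$ to $B_c$. These choices are independent for different $c$.
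4. Discard the points whose weight has become zero. A point of a chosen $P_q$ is *lost* if $t=h(x)-1$, and otherwise stays active.

Retired and lost points keep their weights from then on. A point active in round $t$ has $t\le h(x)-1$. Each round multiplies a weight by at most $m/\theta^2$. For each child $q$ of $c$, the points that retire in round $t$ while costly at $q$ have mass at most $\theta^2\nu_t(X_c)/m$.

We make two claims.

*No point is costly in round $s$.* Suppose that $x$ is costly at $q_s$ in that round, and belonged to the chosen sets of $q_0,\dots,q_{s-1}$ in earlier rounds. These $s+1$ nodes are distinct and form an antichain. By (3.3), their subtrees hold at least
$$G_{h(x)}+\dots+G_{h(x)-s}=G_{h(x)+2}>w_v(x)$$
copies of $x$. So $x$ is safe at $v$, and these subtrees hold all its copies in $T(v)$.

However, $\{q_0,\dots,q_{s-1}\}$ is a pattern containing no child of $v$. By (3.2), the subtrees of two different children of $v$ each hold a copy that this pattern does not cut off. The two copies cannot both lie in $T(q_s)$, a contradiction.

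Thus every remaining active point retires in round $s$. We have $|B_c|\le s$, and $\nu_s$ is the final measure.

*Every copy in $T(v)$ of a lost point lies in $T(q)$ for some $q\in\bigcup_cB_c$.* A lost point $x$ belonged to the chosen sets of $h(x)\le s$ nodes. By (3.3), their subtrees hold at least
$$G_{h(x)}+\dots+G_1=G_{h(x)+2}-1\ge w_v(x)$$
copies. If $x$ were safe at $v$, (3.2) would give two further copies as above, contradicting $n_v(x)=w_v(x)+1$. Hence $n_v(x)=w_v(x)$, and there are no other copies.

**Step 3: the cost of focusing.** Let $V_t=\sum_{c\in\mathcal C}\nu_t(X_c)^2$. The sets $P^c\subseteq X_c$ of a round are disjoint. By Lemma 1(iv), conditionally on the earlier rounds,
$$\Psi_v(\nu_t)\le\mathbb E\Psi_v(\nu_{t+1})+V_t.$$
The focusing operations are independent and preserve means. Under the same conditioning,
$$\mathbb EV_{t+1}=V_t+\sum_{c,c'\in\mathcal C}\operatorname{Var}\nu_{t+1}(X_{c'}\cap P^c)\le V_t+\rho\sum_c\nu_t(P^c)^2\le(1+\rho)V_t.$$
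Summing over $t<s$ and using (3.5), we obtain
$$\Psi_v(\nu_0)\le\mathbb E\Psi_v(\nu_s)+(1+\rho)^s\theta W. \tag{3.6}$$

**Step 4: the final measure.** Fix the outcome of all rounds, and let $\sigma=\lambda\nu_s$. A point that retired in round $t$ satisfies
$$\sigma(x)\le\lambda\,\delta m^{-h(x)}(m/\theta^2)^t\le\min(\delta',\theta)\,m^{-(h(x)-2-t)}\le\theta m. \tag{3.7}$$
By the second claim, a point of positive weight stored in $U\cup\mathcal C$ is not lost. It has therefore retired, and its weight under $\sigma$ is at most $\theta m$.

Consider a child $q\notin B_c$ of $c\in\mathcal C$, and a point $x\in X_q$ of positive weight. Again $x$ has retired, say in round $t$. If it was not costly at $q$ in that round, then $h_q(x)\le h(x)-2-t\le k-2$. By (3.7), it is then $(k-2,\delta')$-light at $q$ under $\sigma$. The points of $X_q$ that are not light therefore have $\sigma$-mass at most
$$\beta_c=\frac{\lambda\theta^2}{m}\sum_{t=0}^s\nu_t(X_c).$$

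Let $Y$ be a sample of $\sigma$. Apply Lemma 3 at every $c\in\mathcal C$, with parameters $k-2,\theta,\delta'$ and $a=\theta m$. It gives patterns for which
$$Y(S_c)\le3m+1+\lambda\theta\sum_{t=0}^s\nu_t(X_c)+\xi_c,\qquad\sum_c\mathbb E\xi_c\le\theta\rho\lambda W.$$
Together with the stragglers of Step 1, these form one pattern below $v$.

The set $S_v$ is covered by the data stored in $U$ and by at most $m|U|$ of the sets $S_c$. Also, $\sum_c\nu_t(X_c)\le\rho W$ for every $t$. Using (3.4), we get
$$\Psi_v(\sigma)\le|U|\big(\theta m+m(3m+1)\big)+(s+2)\rho\theta\lambda W\le(s+12)\rho\theta\lambda W.$$
Lemma 1(iii) gives $\Psi_v(\nu_s)\le(s+12)\rho\theta W$. Combining this with (3.6) and the cost of the deleted point,
$$\Psi_v(\nu)\le\big(1+(1+\rho)^s+(s+12)\rho\big)\theta|\nu|=\epsilon|\nu|.\qquad∎$$

### 3.3.3 The master

We now complete the proof of Theorem 1(b). Put $J=\min(L-1,s+1)$. In both cases of the theorem,
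$$\rho=s+1+G_L+G_{L-1}+\dots+G_{L-J+1}. \tag{3.8}$$

Let $H$ be the set of points with fewer than $\rho$ copies. Choose $X\subseteq H$ greedily so that no worker stores two chosen points. Each choice uses up at most $\rho rd$ points, so $|X|\ge|H|/(\rho rd)$.

Let $\epsilon=1/(4\rho)$, take $\delta$ from Lemma 2 with $k=L-2$, and set $C_0=12(4/\epsilon)^L/\delta$. We claim that $|X|<C_0m^{L-1}$.

Suppose not. We construct sets $X=Z_0\supseteq Z_1\supseteq\dots\supseteq Z_J$ and distinct children $q_1,\dots,q_J$ of $M$ such that
$$|Z_t|\ge\Big(\frac{\epsilon}{4m}\Big)^t|X|,\qquad w_{q_t}(x)\ge G_{L-t+1}\quad(x\in Z_t,\ t\ge1).$$

Given $Z_t$ with $t<J$, let $\nu$ be uniform on $Z_t$ with mass $12m$. Each weight is at most $\delta m^{-(L-2-t)}$. For any child $q$ of $M$, a point of $X_q$ with $h_q(x)\le L-2-t$ is therefore $(L-2,\delta)$-light at $q$.

Let $B=\{q_1,\dots,q_t\}$, which has at most $s$ elements. Suppose that, at every other child, the points that are not light had mass at most $3\epsilon$. As $S_M=\mathcal D$ for every pattern, Lemma 3 with $a=0$ would give
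$$12m=\mathbb E\,Y(S_M)\le2m+1+3m+3m,$$
which is false.

So at some child $q_{t+1}\notin B$, more than a fraction $\epsilon/(4m)$ of $Z_t$ has $h_{q_{t+1}}(x)\ge L-1-t\ge1$. These points form $Z_{t+1}$. By (3.3), they satisfy $w_{q_{t+1}}(x)\ge G_{L-t}$, as required.

Now take $x\in Z_J$. It is safe at $s+1$ or more children of $M$, so
$$n_M(x)\ge s+1+\sum_{t=1}^Jw_{q_t}(x)\ge\rho$$
by (3.8). This contradicts $x\in H$ and proves the claim.

It follows that $|H|\le\rho C_0m^{L-1}rd$. Counting stored points gives $Nrd\ge\rho(d-|H|)$, and hence
$$N\ge\rho K-\rho^2C_0m^{L-1}.\qquad∎$$

## 3.4 Exact analysis for fixed messages

In TGC, a non-straggling node sends the same function of the gradients under every pattern. We say that such a scheme has *fixed messages*. Define
$$R_j=1\ \ (j\le0),\qquad R_j=R_{j-1}+\dots+R_{j-s-1}\ \ (j\ge1).$$
Since $R_1=s+1$ and $R_{j+1}=2R_j-R_{j-s-1}$ for $j\ge1$, we have $R_L\le2^{L-1}s+1$, with equality for $1\le L\le s+2$.

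**Theorem 2.** Let $s\ge1$, $L\ge2$ and $b=\lceil K^{1/L}\rceil$.

(a) If $m\ge(s+1)b-s$, there is an $(s,m)$-scheme of depth $L$ with fixed messages and $N\le R_Lb^L\,\frac b{b-1}$.

(b) Every $(s,m)$-scheme with fixed messages has $N\ge R_L\big(K-(2m)^{L-1}\big)$.

The optimal redundancy with fixed messages therefore tends to $R_L$ in the range considered in (3.1), for every $s$.

*Proof.* (a) For a block $Q$, let $\mathsf{Exact}(Q)$ be a leaf. For a cell $Q$ of rank $j\ge1$, the node $\mathsf{Exact}(Q)$ has $s+1$ tiers of children. Tier $i$ contains a node $\mathsf{Exact}(Q')$ for every cell $Q'\subseteq Q$ of rank $\max(j-i,0)$. The master is $\mathsf{Exact}(\mathcal D)$.

A node begins by asking the $b$ children of tier 1. A straggler in tier $i$ is replaced by the children of tier $i+1$ whose cells partition its cell. There are at most $b$ of these. A child of tier $s+1$ is asked only after $s$ stragglers have been met, so it answers.

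The node thus obtains the gradient over $Q$ from at most $b+s(b-1)$ messages. The number of copies of a block satisfies the recurrence for $R_j$. Inner nodes are counted as in Section 3.2.

(b) Let $I_v$ be the set of points on which the message of $v$ depends. Each of them has a copy in $T(v)$. We show by induction on $j\ge1$ that, for every $v$, at most $(2m)^{j-1}rd$ points of $I_v$ have fewer than $R_j$ copies in $T(v)$.

For a set $B$ of at most $s$ children of $v$, let $\Gamma(B)$ be the set of children that $v$ reads when the pattern is $B$. Then
$$I_v\subseteq D_v\cup\bigcup_{c\in\Gamma(B)}I_c.$$
For $x\in I_v\setminus D_v$, we can therefore choose distinct children $c_1,\dots,c_{s+1}$ with $c_i\in\Gamma(\{c_1,\dots,c_{i-1}\})$ and $x\in I_{c_i}$. As $x$ varies, $c_i$ takes at most $m^i$ values.

If $x$ has fewer than $R_j$ copies in $T(v)$, it has fewer than $R_{j-i}$ copies in some $T(c_i)$. This requires $i\le j-1$. Including the points of $D_v$, the number of exceptional points is at most
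$$rd\Big(1+\sum_{i=1}^{j-1}m^i(2m)^{j-i-1}\Big)\le(2m)^{j-1}rd.$$
Taking $v=M$ and $j=L$, and counting stored points, proves (b). ∎

## 3.5 Completion time

**Communication deadlines.** As in [1], let each message occupy its receiver for time $t_c$. We neglect requests and labels, which are short compared with a gradient. Once the non-straggling leaves have computed, both constructions finish within time $Lm\,t_c$.

Conversely, under a communication deadline of $m\,t_c$, no node whose message is used can read more than $m$ children. The lower bounds therefore apply. In particular, fix $s$ and $L$ with $s\ge L-2$, and a deadline $K^\tau t_c$ with $1/L<\tau<1/(L-1)$. The minimum number of workers that meets this deadline under every pattern is given by (3.1).

**Random stragglers.** Our parents have many children, so one may suspect that tolerating only $s$ of them is a weaker guarantee than in TGC. However, only the children that are asked matter. We make this precise for the scheme of Theorem 2, with $K=b^L$.

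Compare it with regular TGC having $n=(s+1)b$ children per parent. Both schemes have depth $L$ and read at most $n-s$ messages per node. Their loads agree within a factor $b/(b-1)$.

Let each worker be late independently with probability $p$. A node *fails* if it is late or if more than $s$ of the children it asks fail. In TGC, a worker at height $j$ fails with probability
$$f_0=p,\qquad f_j=p+(1-p)\,\mathbb P[\mathrm{Bin}(n,f_{j-1})>s].$$
This sequence is nondecreasing.

An $\mathsf{Exact}$ node meets its $(s+1)$-th failure, if at all, within its first $b+sb=n$ requests. Each request goes to a new child, whose failure is independent of the earlier ones. By induction, a worker of rank $j$ fails with probability at most $f_j$. Hence our master fails with no greater probability than the master of TGC, while the redundancy falls from about $(s+1)^L$ to about $R_L$.

# Chapter 4. Conclusion

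The factor $(s+1)^L$ in Tree Gradient Coding is a consequence of keeping all leaves at one depth. For fixed $s$ and $L$, and in the stated range of $m$, standby subtrees of smaller depth reduce it to $R_L$. This is optimal for fixed messages. Letting nodes forward incomplete sums reduces it to $F_{L+2}+s-1$, which is optimal among all schemes of our model when $s\ge L-2$.

# Chapter 5. Future Work

For $s<L-2$, the optimal redundancy lies between $G_{L+2}+s+1$ and $F_{L+2}+s-1$. We have not closed this gap, and we conjecture that the upper value is correct.

The construction of Theorem 1 may read more messages than TGC, by a factor depending on $s$ and $L$. It would be useful to reduce this factor, and to describe the transition when $m$ is of order exactly $K^{1/L}$.

Our lower bound uses the fact that a node does not know what is missing elsewhere in the tree. It remains open whether telling children which data is needed can beat the Fibonacci redundancy.
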